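# Tied Thresholds Slow Down Kernel Ordinal Regression: Minimax Rates for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel ordinal regression (OR) learns a regularized predecision function together with $r$ unregularized thresholds. The DSGOR algorithm represents the thresholds by one-hot code vectors and aims at the $O(1/t)$ rate of threshold-free kernel learning. Shorter codes tie the thresholds together and use fewer parameters. We determine how far the $O(1/t)$ rate extends to such codes, for the hinge loss and the Gaussian kernel in a dimension exceeding the number of threshold parameters. The target is the predecision function that minimizes the regularized population risk. With free thresholds and regularization parameter $\nu$, $t$ examples give mean squared error at most $4/(\nu^2t)$ for every $r$. With equally spaced thresholds, fixed $\nu$, $r\ge36$, and large $t$, the minimax error is $\Theta(\min\{r^2/t,\,t^{-1/2}\})$. Empirical risk minimization suffers this slowdown even on a distribution for which equally spaced thresholds are exactly optimal. We also find the minimax rate for polynomial thresholds of each fixed degree when both ends of the label scale have substantial probability. For any code that represents constants and a strictly ordered threshold vector, a Lebesgue constant of interpolation determines the asymptotic coefficient of $1/t$ up to a factor polynomial in $r$. A single linear constraint on the thresholds can make this coefficient exponential in $r$.

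**Index Terms**—Kernel learning, Lebesgue constant, minimax lower bounds, ordinal regression (OR), structured thresholds.

## I. INTRODUCTION

Many prediction tasks, such as grading a disease or rating a product, have labels on an ordered scale. A threshold model for ordinal regression (OR) computes one real score $f(x)$ and compares it with $r$ thresholds. In kernel OR, $f$ belongs to a reproducing kernel Hilbert space (RKHS) and its norm is penalized. The thresholds are usually left unpenalized [3].

Without thresholds, doubly stochastic gradients reach mean squared error $O(1/t)$ after $t$ examples [2]. Gu *et al.* [1] extended that method to OR in their DSGOR algorithm. They attach a one-hot vector $e_j$ to the $j$th binary subproblem and learn $f(x)+\langle\beta,e_j\rangle$, with no penalty on $\beta$. They state an $O(1/t)$ bound under the assumption that the whole objective is differentiable and strongly convex.

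This reparameterization makes sense for any code vectors. The choice $e_j=(1,j)$ gives equally spaced thresholds, and $e_j=(1,j,\dots,j^q)$ gives polynomial thresholds. Both structures are used in statistics [5], [6]. Since they replace $r$ parameters by a few, one might expect them to preserve or improve the rate. Existing analyses do not settle this, for two reasons.

1) *Missing Curvature:* The penalty gives no curvature in $\beta$. For the hinge loss, the first loss listed in [1], the objective need be neither differentiable nor strongly convex.

2) *Coupled Subproblems:* With tied thresholds, sampling noise in one subproblem moves the thresholds of the others and can be amplified before it reaches $f$.

We show that no algorithm avoids this amplification. For the hinge loss, our contributions are as follows (see Table I).

1) We bound the asymptotic minimax error from both sides by the square of an interpolation constant $\Gamma$ of the code. One-hot codes have the smallest possible value, $\Gamma=1$.

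2) For polynomial thresholds, we determine the minimax rate jointly in $r$, $t$, and the regularization parameter $\nu$, provided that $\nu$ is bounded below. Degrees above one need a condition on the label frequencies.

3) We show that imposing a *correct* constraint on the thresholds can raise the error of empirical risk minimization (ERM) from order $1/t$ to order $t^{-1/2}$.

**TABLE I.** Minimax squared error of the predecision function, under the assumptions of Section V.

| Thresholds | Parameters | Error | Scope |
|---|---|---|---|
| Free | $r$ | at most $4/(\nu^2t)$ | all distributions |
| Equally spaced | $2$ | $\Theta(\nu^{-2}\min\{r^2/t,\ t^{-1/2}\})$ | all distributions |
| Fixed degree $q$ | $q+1$ | $\Theta(\nu^{-2}\min\{r^{2q}/t,\ t^{-1/(q+1)},\ \nu t^{-1/2}\})$ | spread labels |
| Degree $r-2$ | $r-1$ | $4^r/(\nu^2t)$, up to a polynomial in $r$ | all distributions, $t\to\infty$ |

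The lower bounds count examples and allow unlimited computation. They therefore cover DSGOR run with these codes, whatever its learning rates and number of random features. They do not contradict a theorem that assumes joint strong convexity. They show what is attainable when that assumption is removed.

## II. RELATED WORKS

### A. Kernel Learning With Offsets

Without an offset, ERM with a convex Lipschitz loss has squared RKHS error $O(1/(\nu^2t))$. The classical proof compares subgradients at the empirical and population solutions [9, Ch. 5], and our upper bounds start from the same comparison. De Vito *et al.* [10] studied optimality conditions with a general unpenalized offset space. Burges and Crisp [11] described when the offset of a support vector machine is not unique. Our examples exploit flat regions of this kind.

The Pegasos paper [7] observes that an unregularized bias destroys strong convexity and leaves an $O(t^{-1/2})$ guarantee for the objective. Cotter *et al.* [8] accommodate such a bias algorithmically. These are upper bounds for particular methods. Other work bounds the number of kernel evaluations from below [12] or controls the error caused by random features [13]. We know of no earlier lower bound showing that tied thresholds change the statistical rate of the regularized component.

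Our constant $\Gamma$ is an $\ell_1$ relative of the condition numbers used for scaled projections [15] and of circuit imbalance measures [16]. The vertex argument in Lemma 3 is a standard proximity idea from linear programming.

### B. Ordinal Regression

The all-threshold hinge loss with free thresholds is the SVORIM formulation of Chu and Keerthi [3]. Coding matrices for the subproblems appear in the reduction of Li and Lin [4], whose support vector implementation penalizes the thresholds. Gu *et al.* [1, Remark 2] argue against that penalty, and we follow their choice.

Equally spaced thresholds are available in cumulative link software [5], and polynomial threshold functions are used in transformation models [6]. Fu and Yang [14] give minimax bounds for a parametric ordinal model with separated thresholds. We assume no model for the labels.

## III. PRELIMINARIES

### A. Reduction Framework

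Let $y\in\{1,\dots,r+1\}$, and put $y_j=1$ if $y>j$ and $y_j=-1$ otherwise. For $v\in\mathbb R^r$, write $\bar v=\operatorname{av}_jv_j=\frac1r\sum_jv_j$. Let $k$ be a kernel with $k(x,x)\le1$ and RKHS $\mathcal H$, and put $k_x=k(x,\cdot)$.

The codes matter only through the *threshold space* $S=\{(\langle\beta,e_j\rangle)_{j\le r}\}\subseteq\mathbb R^r$. Let $m=\dim S$. Free thresholds correspond to $S=\mathbb R^r$. We write $S_q$ for the polynomials in $j$ of degree at most $q$, where $1\le q<r$.

With $l(u,y)=\max\{0,1-yu\}$, the problem is to minimize
$$R_P(f,b)=\mathbb E_PL(f,b;x,y)+\frac\nu2\|f\|^2,\qquad L(f,b;x,y)=\operatorname{av}_j\,l(f(x)+b_j,y_j)\tag{1}$$
over $\mathcal H\times S$.

**Lemma 1:** Problem (1) has a minimizer. Its first component $f_P$ is unique, and $\|f_P\|\le1/\nu$. A pair $(f,b)\in\mathcal H\times S$ is a minimizer if and only if there are measurable subgradients $a_j(x,y)\in\partial l(f(x)+b_j,y_j)$ with
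$$\nu f+\mathbb E_P[\bar a\,k_x]=0,\qquad \mathbb E_Pa\perp S.\tag{2}$$

### B. Minimax Error

Optimal thresholds need not be unique, so we take $f_P$ as the target. For a class $\mathcal P$ of distributions, define
$$\mathfrak R_t(S,\mathcal P)=\inf_{\tilde f}\ \sup_{P\in\mathcal P}\ \sup_x\ \mathbb E|\tilde f(x)-f_P(x)|^2.\tag{3}$$
Here $\tilde f$ ranges over all randomized estimators that use $t$ independent examples, and its values need not lie in $\mathcal H$. We omit $\mathcal P$ when it contains all distributions. ERM is the estimator $\hat f=f_{P_t}$, where $P_t$ is the empirical measure.

We use Le Cam's two-point bound [17, Ch. 2]. For any $P,P'$, any point $x$, and any estimator, the mean squared error at $x$ under one of the two distributions is at least
$$\frac\alpha4|f_P(x)-f_{P'}(x)|^2,\qquad \alpha=\max\Big\{\tfrac12\big(1+\chi^2(P'\|P)\big)^{-t},\ 1-\tfrac t2\|P'-P\|_1\Big\}.\tag{4}$$

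## IV. THRESHOLD CODES AND HARD DISTRIBUTIONS

### A. The Lebesgue Constant of a Code

Call $B\subseteq\{1,\dots,r\}$ a *node set* if restriction to $B$ is a bijection from $S$ to $\mathbb R^B$. For $i\in B$, the Lagrange vector $\Lambda^{B,i}\in S$ equals $1$ at $i$ and $0$ on the rest of $B$. Define
$$\lambda_j=\max_B\sum_{i\in B}|\Lambda^{B,i}_j|,\qquad \Gamma(S)=\operatorname{av}_j\lambda_j.\tag{5}$$
If $\mathbf 1\in S$, then $\Gamma(S)\ge1$. Free thresholds have $\Gamma=1$.

We need two facts about a polynomial $p$ of degree at most $q$. First, suppose that $|p|\le\tau$ at $q+1$ points of an interval $I$, and that these points are at least $h$ apart. Lagrange's formula gives
$$\sup_I|p|\le\tau\sum_{i=0}^q\frac{(|I|/h)^q}{i!(q-i)!}\le\tau(2|I|/h)^q.\tag{6}$$
In particular, $\lambda_j\le(2r)^q$ for $S_q$.

Second, any $N>q$ integers contain $q+1$ that are at least $\lfloor(N-1)/q\rfloor\ge N/(2q)$ apart. Hence (6) implies, for nonzero $p\in S_q$,
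$$\frac1r\#\{j:|p_j|\le\tau\}\le\max\Big\{\frac qr,\ 4q\Big(\frac{\tau}{\|p\|_\infty}\Big)^{1/q}\Big\}.\tag{7}$$

### B. A Distribution With a Prescribed Solution

Let $k$ be a Gaussian kernel on $\mathbb R^d$ with $d\ge n$. Choose the vertices $x_0,\dots,x_n$ of a regular simplex so that $k(x_i,x_{i'})=1/2$ for $i\ne i'$. If $f=\sum_i\alpha_ik_{x_i}$ and $\sum_i\alpha_i=0$, then $f(x_i)=\alpha_i/2$ and $\|f\|^2=\frac12\sum_i\alpha_i^2$.

Suppose that $\mathbf 1\in S$. Take a strictly increasing $\psi\in S$, levels $h_1,\dots,h_n\in(0,\psi_r]$, and a scale $\rho>0$. Put $h_0=-\sum_{i\ge1}h_i$. The intended solution and its scores are
$$f^\circ=2\rho\sum_{i=0}^nh_ik_{x_i},\qquad b^\circ=\mathbf 1-\rho\psi,\qquad u_{ij}=f^\circ(x_i)+b^\circ_j=1+\rho(h_i-\psi_j).$$

Set $\pi_{ij}=0$, $\frac12$, or $1$ according as $\psi_j<h_i$, $\psi_j=h_i$, or $\psi_j>h_i$. Write $\pi_i=(\pi_{ij})_j$, and let $Q_i$ be the label distribution with $Q_i(y\le j)=\pi_{ij}$. Define
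$$\eta_i=2\nu\rho h_i/\bar\pi_i\quad(i\ge1),\qquad \eta=\sum_{i\ge1}\eta_i.$$
Choose weights $\mu_i>0$ with $2\sum_{i=0}^n\mu_i+\eta=1$, and require
$$\eta\le\mu_0,\qquad \rho(\psi_r-h_0)<2.\tag{8}$$
Then
$$P^\circ=\sum_{i=0}^n\mu_i\,\delta_{x_i}\otimes(Q_i+\delta_{r+1})+\sum_{i=1}^n\eta_i\Big[\delta_{x_i}\otimes\delta_{r+1}+\tfrac12\delta_{x_0}\otimes(Q_i-\delta_{r+1})\Big]$$
is a probability distribution, and $(x_0,r+1)$ has mass at least $\mu_0/2$.

**Lemma 2:** There is a convex function $V\ge0$ on $\mathcal H\times\mathbb R^r$, with $V(f^\circ,b^\circ)=V(0,\mathbf 1)=0$, such that
$$R_{P^\circ}(f,b)=R_{P^\circ}(f^\circ,b^\circ)+\frac\nu2\|f-f^\circ\|^2+V(f,b).\tag{9}$$
If $i\ge1$ and $h_i=\psi_{j_i}$, then
$$V(f,b)\ge\frac{\mu_i}{2r}\Big[\sum_{j\le j_i}\big(1-f(x_i)-b_j\big)_++\sum_{j\ge j_i}\big(f(x_i)+b_j-1\big)_+\Big].\tag{10}$$

Thus $(f^\circ,b^\circ)$ solves both the tied problem and the free problem.

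For $S=S_q$, let $K$ be a positive multiple of $q+1$ with $\theta:=K/r\le1/(3q+6)$. We use two instances.

1) *Low Instance:* $j_0=0$ and $\psi_j=(j/K)^q$.

2) *High Instance:* $j_0=r-(q+2)K$ and $\psi_j=(q+2)^q-((r-j)/K)^q$.

In both, $n=q+1$, all $\mu_i$ are equal, and $h_i=\psi_{j_i}$ with $j_i=j_0+iK$ for $i\ge1$. The levels $h_i$ depend only on $q$, and $\bar\pi_i\ge\theta$. Consequently, for a small $c=c(q)>0$, condition (8) follows from
$$\nu\rho\le c\theta\quad\text{and}\quad\begin{cases}\rho\le c\theta^q&\text{(low instance)},\\ \rho\le c&\text{(high instance)}.\end{cases}\tag{11}$$
Under (8), we have $\mu_i\ge1/(2q+5)$.

## V. THEORETICAL GUARANTEES

We first state the assumptions and three lemmas, and then the main results. All proofs are in the appendices.

**Assumption 1:** The loss is the hinge loss, and $k$ is a Gaussian kernel of any fixed width on $\mathbb R^d$ with $d\ge m+1$.

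**Assumption 2:** The space $S$ contains $\mathbf 1$ and a strictly increasing vector.

**Assumption 3:** We have $S=S_q$, $r\ge6(q+1)(q+2)$, $\nu\ge\nu_0>0$, and $t\ge t_0$, where $t_0$ is a sufficiently large constant depending only on $q$ and $\nu_0$.

Let $\mathcal P_{\rm sp}$ be the class of distributions with *spread labels*, meaning that $P(y\le r/3)\ge1/4$ and $P(y>2r/3)\ge1/4$. For $r\ge11$, it includes all distributions with equally frequent labels.

Let $(f_P,b^*,a)$ satisfy (2) for $P$, and let $(\hat f,\hat b,\hat a)$ satisfy it for $P_t$. Put
$$w=\|\hat f-f_P\|,\qquad \xi=(P_t-P)[\bar ak_x],\qquad \zeta_j=(P_t-P)a_j,\qquad Z=\operatorname{av}_j|\zeta_j|.$$
Each of $\|\xi\|$, $\zeta_j$, and $Z$ has second moment at most $1/t$.

**Lemma 3:** For every $S$,
$$\nu w\le\|\xi\|+\operatorname{av}_j\lambda_j|\zeta_j|.\tag{12}$$
If $\nu w>2\|\xi\|$, then
$$\nu w^2\le2\|\hat b-b^*\|_\infty Z,\tag{13}$$
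and if in addition $S=S_q$, then
$$(\nu w)^{q+1}\le8(16q)^qZ.\tag{14}$$

The next two lemmas concern the low or high instance under (8). Their constants depend only on $q$.

**Lemma 4:** Let $0<\epsilon\le1$ and $(f,b)\in\mathcal H\times S_q$. If $\max_i|f(x_i)-f^\circ(x_i)|\le\epsilon\rho$ and $V(f,b)\le\epsilon\theta\rho$, then $\|b-b^\circ\|_\infty\le C\sqrt\epsilon\,\rho\theta^{-q}$.

**Lemma 5:** Put $G=L(f^\circ,b^\circ;\cdot)-L(0,\mathbf 1;\cdot)$. There are $\epsilon,c_1>0$ with the following property. Let $\Delta>0$, and let $P'$ be a distribution with inputs in $\{x_0,\dots,x_n\}$. Suppose that
$$\Delta\le c_1\theta^{q+1},\qquad \nu\rho\le c_1\Delta\theta^{-q},\tag{15}$$
$$\|P'-P^\circ\|_1\le3\Delta,\qquad (P'-P^\circ)G\ge\frac{\Delta\rho\theta^{-q}}{2q+2}.\tag{16}$$
Then $\max_i|f_{P'}(x_i)-f^\circ(x_i)|>\epsilon\rho$.

Let $s$ be the least number such that, for every $v\in S$, the set $\{1,\dots,r\}$ splits into at most $s$ intervals on each of which $v\ge0$ or $v\le0$. Always $s\le r$, and $s\le m$ for polynomial thresholds.

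**Theorem 1 (General Codes):** Under Assumptions 1 and 2, for all $P$, $t\ge1$, and $\nu>0$,
$$\mathbb E\|\hat f-f_P\|^2\le\frac{(1+\Gamma(S))^2}{\nu^2t}.$$
Conversely, for an absolute constant $c>0$ and every $\nu>0$,
$$\liminf_{t\to\infty}\ \nu^2t\,\mathfrak R_t(S)\ge\frac{c\,\Gamma(S)^2}{m^4s^2}.$$

**Remark 1:** For $r\ge3$, the space $S_{r-2}$ is defined by the single constraint $\sum_j(-1)^j\binom{r-1}{j-1}b_j=0$. Hence $\lambda_j=\max\{1,\,2^{r-1}/\binom{r-1}{j-1}-1\}$ and $(2^r-2)/r\le\Gamma\le2^r$. Removing one parameter raises the coefficient of $1/(\nu^2t)$ from at most $4$ to at least $c\,4^r/r^8$.

Local bases can also have exponential constants. Take $r\equiv1\pmod3$ and linear splines with knots $1,4,\dots,r$. For the nodes $1,2,5,8,\dots,r-1$, the Lagrange vector of node $1$ has knot values $1,-2,4,\dots$. Therefore $\Gamma\ge2^{(r-1)/3}/r$.

In the remaining theorems, $c$ and $C$ are positive constants depending only on $q$ and $\nu_0$.

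**Theorem 2 (Polynomial Thresholds):** Under Assumptions 1 and 3,
$$c\,\Phi\le\mathfrak R_t(S_q,\mathcal P_{\rm sp})\le C\,\Phi,\qquad \Phi:=\min\Big\{\frac{r^{2q}}{\nu^2t},\ \frac1{\nu^2t^{1/(q+1)}},\ \frac1{\nu\sqrt t}\Big\}.$$
ERM attains the upper bound in the RKHS norm, and the first two terms of that bound hold for all distributions. In particular, for equally spaced thresholds and with no condition on the distribution,
$$\frac c{\nu^2}\min\Big\{\frac{r^2}t,\frac1{\sqrt t}\Big\}\le\mathfrak R_t(S_1)\le\frac C{\nu^2}\min\Big\{\frac{r^2}t,\frac1{\sqrt t}\Big\}.$$

In general, changing $S$ changes the target $f_P$. The next theorem compares tied and free ERM on a common target.

**Theorem 3 (A Correct Constraint Can Hurt):** Under Assumptions 1 and 3, there is a distribution $P^\circ\in\mathcal P_{\rm sp}$, depending on $q,r,t,\nu$, with the following properties.

1) The free problem has a minimizer $(f^\circ,b^\circ)$ with $b^\circ\in S_q$ strictly decreasing. Hence both problems have the target $f^\circ$.

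2) ERM with free thresholds satisfies $\mathbb E\|\hat f-f^\circ\|^2\le4/(\nu^2t)$.

3) ERM with thresholds in $S_q$ satisfies $\sup_x\mathbb E|\hat f(x)-f^\circ(x)|^2\ge c\,\Phi$.

**Theorem 4 (Rare Labels):** Under Assumptions 1 and 3, if $r\ge t$, then $\mathfrak R_t(S_q)\ge c\,\nu^{-2}t^{-2/(q+1)}$.

For $q\ge4$, the label condition in Theorem 2 therefore cannot be removed.

**Remark 2:** The following informal picture explains the exponent for $q=1$. Two inputs meet the hinge at thresholds a fraction $\theta$ of the scale apart. The difference of their scores is then $\theta$ times the slope of the threshold line, so the penalty gives that slope a curvature of only $\nu\theta^2$. A label imbalance of order $t^{-1/2}$ acts on the slope along the whole scale. It therefore moves $f$ by about $t^{-1/2}/(\nu\theta)$. For fixed $\nu$, this remains valid down to $\theta\approx\max\{1/r,\,t^{-1/4}\}$.

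**Remark 3:** The minimax lower bounds also apply to the decision functions $f_P+b_j^*$, whose error is measured in [1]. In all our examples, (2) and $\mathbf 1\in S$ give $\sum_if_P(x_i)=0$. Subtracting the mean over $x_0,\dots,x_n$ therefore turns an estimator of $f_P+b_j^*$ into an estimator of $f_P$ at these points. This multiplies the largest mean squared error by at most $4$.

## VI. CONCLUSION

For the hinge loss, the one-hot code of [1] permits an $O(1/t)$ error bound for the predecision function that is uniform in the number of thresholds. Equally spaced thresholds already lose this property, and their best uniform rate is $t^{-1/2}$. For general codes, the asymptotic cost of tying is governed by a worst case Lebesgue constant.

Three gaps remain. The two sides of Theorem 1 differ by a factor of order $m^4s^2$. For $q\ge2$, fixed $\nu$, and unrestricted labels, we only place the exponent of the rate that is uniform in $r$ between $1/(q+1)$ and $\min\{1/2,\,2/(q+1)\}$. Finally, we prove no lower bound for smooth losses.

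## APPENDIX A
## PROOF OF LEMMA 1

Since $R_P(0,0)=1$, there is a minimizing sequence with $\|f\|\le\sqrt{2/\nu}$. Put $A=1+\sqrt{2/\nu}$. Pass to a subsequence on which each $b_j$ stays in one of $(-\infty,-A]$, $[-A,A]$, and $[A,\infty)$. This confines $b$ to a polyhedron $\Pi\subseteq S$. Let $J$ be the set of indices assigned to the middle interval.

The loss terms with $j\notin J$ are affine on this region. There the objective has the form $R_1(f,b_J)+R_2(b)$, where $R_2$ is linear and $R_1$ is convex, continuous, and bounded on bounded sets. Hence $(b_J,R_2(b))$ is bounded along the sequence. A linear image of $\Pi$ is closed, so each limit point of these pairs is attained by some $b\in\Pi$. Weak compactness in $f$ and weak lower semicontinuity now give a minimizer.

Strict convexity of the penalty makes $f_P$ unique. Condition (2) is the usual subdifferential condition for a convex Lipschitz integral functional [9], [10]. It gives $\|f_P\|\le1/\nu$ because $|a_j|\le1$. ∎

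## APPENDIX B
## PROOF OF LEMMA 2

By (8), all scores $u_{ij}$ exceed $-1$. We therefore take $a_j=1$ whenever $y_j=-1$. When $y_j=1$, we choose a subgradient on each mixture component as follows.

- On $\delta_{x_i}\otimes Q_i$, take $a_j=0$. This is valid because $Q_i(y>j)>0$ implies $u_{ij}\ge1$.
- On every other component with input $x_i$, take $a_j=-\pi_{ij}$.

If components share an atom, the weighted average of their choices is again a subgradient.

The mean of $a$ is $\pi_i$ on $\delta_{x_i}\otimes Q_i$, and it is $-\pi_i$ on $\delta_{x_i}\otimes\delta_{r+1}$. On $\delta_{x_0}\otimes Q_i$ with $i\ge1$, the mean of $a_j$ is
$$\pi_{ij}-(1-\pi_{ij})\pi_{0j}=2\pi_{ij}-\pi_{0j},$$
because $h_0<h_i$ implies $\pi_{ij}\pi_{0j}=\pi_{ij}$. Summing over the components gives
$$\mathbb E[a\,\mathbb I(x=x_i)]=-\eta_i\pi_i\quad(i\ge1),\qquad \mathbb E[a\,\mathbb I(x=x_0)]=\sum_{i\ge1}\eta_i\pi_i.$$
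Hence $\mathbb Ea=0$ and $-\mathbb E[\bar ak_x]=\sum_{i\ge1}\eta_i\bar\pi_i(k_{x_i}-k_{x_0})=\nu f^\circ$.

For the hinge loss, $l(u,y_j)\ge|a_j|+a_ju$ for all $u$, with equality exactly when $a_j\in\partial l(u,y_j)$. Define
$$V(f,b)=\mathbb E\operatorname{av}_j\big[l(f(x)+b_j,y_j)-|a_j|-a_j(f(x)+b_j)\big].$$
This function is convex and nonnegative, and it vanishes at $(f^\circ,b^\circ)$. It also vanishes at $(0,\mathbf 1)$, since every chosen $a_j$ is a subgradient at $u=1$. Moreover,
$$R_{P^\circ}(f,b)=\mathbb E\operatorname{av}_j|a_j|-\nu\langle f^\circ,f\rangle+\frac\nu2\|f\|^2+V(f,b),$$
which is (9).

For $i\ge1$, the component $\delta_{x_i}\otimes\delta_{r+1}$ has weight at least $\mu_i$. With $u=f(x_i)+b_j$, its $j$th term in $V$ is $(1-\pi_{ij})(1-u)_++\pi_{ij}(u-1)_+$. This proves (10). ∎

## APPENDIX C
## PROOF OF LEMMA 3

Assume $w>0$. Put $g=\hat f-f_P$, $p=\hat b-b^*$, and $D_j=\hat a_j-a_j$. At each sample point, $|g(x)|\le w$ and $|D_j|\le1$. Monotonicity of subgradients gives $D_j\cdot(g(x)+p_j)\ge0$.

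Subtracting the two copies of (2) gives $P_t[\bar Dk_x]=-\nu g-\xi$. It also gives, for every $v\in S$,
$$\operatorname{av}_jP_t\big[D_j\cdot(g(x)+v_j)\big]=-\nu w^2-\langle\xi,g\rangle-\operatorname{av}_jv_j\zeta_j.\tag{17}$$

*Proof of (12).* Consider the polyhedron of v ∈ S defined by
$$v_j=p_j\ \text{ if }|p_j|\le w,\qquad v_j\ge w\ \text{ if }p_j>w,\qquad v_j\le-w\ \text{ if }p_j<-w.$$
It contains $p$ and contains no line, so it has a vertex $v$. At this vertex, $m$ linearly independent constraints are tight. Their indices form a node set on which $|v_j|\le w$. Therefore $|v_j|\le w\lambda_j$ for every $j$.

Each term on the left of (17) is nonnegative for this $v$. This is immediate when $v_j=p_j$. If $p_j>w$, then $g(x)+p_j>0$, so $D_j\ge0$, while $g(x)+v_j\ge0$. The case $p_j<-w$ is symmetric. Thus $\nu w^2\le w\|\xi\|+w\operatorname{av}_j\lambda_j|\zeta_j|$.

*Proof of (13).* Let $M=\|p\|_\infty$. Taking $v=p$ in (17) and using $\nu w>2\|\xi\|$ gives
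$$\operatorname{av}_jP_t\big[|D_j|\,|g(x)+p_j|\big]+\tfrac12\nu w^2\le MZ.\tag{18}$$

*Proof of (14).* The identity for $P_t[\bar Dk_x]$ implies $\operatorname{av}_jP_t|D_j|\ge\nu w/2$. Set $\tau=8MZ/(\nu w)$, which is at least $4w$ by (18).

If $|p_j|>\tau$, then $|g(x)+p_j|\ge\tau/2$. By (18), these indices contribute at most $2MZ/\tau=\nu w/4$ to $\operatorname{av}_jP_t|D_j|$. Applying (7) to the remaining indices gives
$$\frac{\nu w}4\le\max\Big\{\frac qr,\ 4q\Big(\frac{8Z}{\nu w}\Big)^{1/q}\Big\}.$$
If the second entry is the larger, this is (14). Otherwise $\nu w\le4q/r$. Since (12) also gives $\nu w\le2(2r)^qZ$, we obtain $(\nu w)^{q+1}\le2(8q)^qZ$. ∎

## APPENDIX D
## PROOFS OF LEMMAS 4 AND 5

All constants in this appendix depend only on $q$.

*Proof of Lemma 4.* Regard $z(j)=(1-b_j)/\rho$ as a polynomial in a real variable, and put $\varphi_i=f(x_i)/\rho$. Then $|\varphi_i|\le C$. For $1\le i\le q+1$, inequality (10) gives
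$$\sum_{j\le j_i}(z(j)-\varphi_i)_++\sum_{j\ge j_i}(\varphi_i-z(j))_+\le C\epsilon K.\tag{19}$$
The cases $i=1$ and $i=2$ imply $\sum_{j=j_1}^{j_2}|z(j)|\le CK$.

Put $K'=K/(q+1)$. The integers in $[j_1,j_2)$ split into $K'$ arithmetic progressions with difference $K'$ and $q+1$ terms each. On one of them, $|z|\le C$. By (6), $|z|\le C$ on the interval $[j_0,j_0+(q+2)K]$. Markov's inequality for polynomials then gives $|z'|\le C/K$ on that interval.

Fix $i$, and let $\gamma=|z(j_i)-\varphi_i|\le C$. Choose $c>0$ small enough that $c\gamma<1$ and that $z$ varies by at most $\gamma/2$ within distance $c\gamma K$ of $j_i$. If $z(j_i)>\varphi_i$, the first sum in (19) has at least $c\gamma K$ terms of size at least $\gamma/2$, counting the term at $j_i$. If $z(j_i)<\varphi_i$, the same holds for the second sum. Therefore $\gamma^2\le C\epsilon$.

Since $|\varphi_i-\psi_{j_i}|\le\epsilon$, we have $|z-\psi|\le C\sqrt\epsilon$ at $j_1,\dots,j_{q+1}$. These points are $K$ apart, so (6) on $[0,r]$ finishes the proof. ∎

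*Proof of Lemma 5.* Let $(f',b')$ minimize $R_{P'}$, and suppose that $\max_i|f'(x_i)-f^\circ(x_i)|\le\epsilon\rho$. Put $V'=V(f',b')$ and $\kappa=1+V'/(\epsilon\theta\rho)$.

By convexity of $V$, Lemma 4 applies to $(1-\kappa^{-1})(f^\circ,b^\circ)+\kappa^{-1}(f',b')$. Hence $\|b'-b^\circ\|_\infty\le C\sqrt\epsilon\,\kappa\rho\theta^{-q}$. Since the loss is $1$-Lipschitz, at every $x_i$ and every label,
$$|L(f',b';\cdot)-L(f^\circ,b^\circ;\cdot)|\le C_1\sqrt\epsilon\,\kappa\rho\theta^{-q}.$$
Also $\frac\nu2\|f^\circ\|^2\le C_2\nu\rho^2$. Compare $(f',b')$ with the feasible pair $(0,\mathbf 1)$, using (9) and (16):
$$
\begin{aligned}
0&\ge R_{P'}(f',b')-R_{P'}(0,\mathbf 1)\\
&\ge V'-C_2\nu\rho^2+(P'-P^\circ)G-3\Delta C_1\sqrt\epsilon\,\kappa\rho\theta^{-q}\\
&\ge V'\Big(1-\frac{3C_1c_1}{\sqrt\epsilon}\Big)+\Delta\rho\theta^{-q}\Big(\frac1{2q+2}-3C_1\sqrt\epsilon-C_2c_1\Big).
\end{aligned}
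$$
The last step uses (15). Choose first $\epsilon$ and then $c_1$ so that both parentheses are positive. This is a contradiction. ∎

## APPENDIX E
## PROOF OF THEOREM 1

The upper bound follows from (12) and Minkowski's inequality. The lower bound has three steps.

*Step 1: Choice of nodes.* The Lagrange vectors of all node sets form a finite family that spans $S$. Choose $m$ of them, $v^1,\dots,v^m$, spanning a parallelepiped of maximal volume. By Cramer's rule, every member of the family is a combination of these with coefficients in $[-1,1]$. Thus $\lambda_j\le m\sum_{i=1}^m|v^i_j|$, and some Lagrange vector $\Lambda$ satisfies $\operatorname{av}_j|\Lambda_j|\ge\Gamma/m^2$.

Split the indices into at most $s$ intervals on which $\Lambda$ has constant sign. Each interval sum is a difference of two tail sums. Hence there are a node set $B=\{j_1,\dots,j_m\}$ and an index $j^*\le r$ such that
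$$\omega_i:=\sum_{j\ge j^*}\Lambda_j^{B,j_i}\qquad\text{satisfies}\qquad\max_i\frac{|\omega_i|}r\ge\frac\Gamma{2sm^2}.\tag{20}$$
For every $v\in S$, we have $\sum_i\omega_iv_{j_i}=\sum_{j\ge j^*}v_j$. In particular, $\sum_i\omega_i=r-j^*+1$.

*Step 2: Two distributions.* Apply Section IV-B with $n=m+1$ and a positive, strictly increasing $\psi\in S$. Take $h_i=\psi_{j_i}$ for $1\le i\le m$. Take $h_n\in(\psi_{j^*-1},\psi_{j^*})$, where $\psi_0:=0$. Set $\mu_n=1/4$, make the other weights equal, and choose $\rho$ small enough for (8). Then $Q_n=\delta_{j^*}$.

Let $P^\Delta$ be obtained from $P^\circ$ by moving mass $\Delta$ from $(x_n,j^*)$ to $(x_n,r+1)$. We claim that, for all sufficiently small $\Delta>0$, a minimizer for $P^\Delta$ is
$$f^\Delta=f^\circ-\frac{2\Delta}{\nu r}\sum_{i=1}^m\omega_i(k_{x_i}-k_{x_n}),\qquad b^\Delta=b^\circ+\frac\Delta{\nu r}\sum_{i=1}^m\omega_i\Lambda^{B,j_i}.$$

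The scores at $(x_i,j_i)$ still equal $1$. Every other score differed from $\pm1$, and for small $\Delta$ it remains on the same side of both values. Keep the subgradients of Appendix B, with one exception. For $1\le i\le m$, on the component $\delta_{x_i}\otimes\delta_{r+1}$, replace $a_{j_i}=-\frac12$ by
$$-\frac12+\frac{2\Delta\omega_i}{\mu_i+\eta_i}.$$
This lies in $[-1,0]$ for small $\Delta$, so it is a valid subgradient.

The transfer of mass changes $\mathbb E[a_j\mathbb I(x=x_n)]$ by $-2\Delta\,\mathbb I(j\ge j^*)$. The replacement changes $\mathbb E[a_j\mathbb I(x=x_i)]$ by $2\Delta\omega_i\,\mathbb I(j=j_i)$. By the identities following (20), both conditions in (2) hold for $(f^\Delta,b^\Delta)$. This proves the claim.

*Step 3: Testing.* We have $|f^\Delta(x_i)-f^\circ(x_i)|=\Delta|\omega_i|/(\nu r)$ and $\chi^2(P^\Delta\|P^\circ)\le8\Delta^2$. For large $t$, take $\Delta=t^{-1/2}$. Then (4) holds with $\alpha\ge e^{-8}/2$, and (20) completes the proof. ∎

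## APPENDIX F
## PROOFS OF THEOREMS 2–4

### A. Upper Bounds

Theorem 1 and $\Gamma(S_q)\le(2r)^q$ give $\mathbb Ew^2\le Cr^{2q}/(\nu^2t)$. Inequality (14) gives $\nu w\le2\|\xi\|+CZ^{1/(q+1)}$. By Jensen's inequality, $\mathbb Ew^2\le C\nu^{-2}t^{-1/(q+1)}$. Neither bound restricts $P$.

For the third bound, suppose that a distribution gives probability at least $1/8$ to each of $\{y\le r/3\}$ and $\{y>2r/3\}$. Let $(f,b)$ be a minimizer for it. For $j\in[r/3,2r/3]$, the expected loss of subproblem $j$ is at least $(|b_j|-1/\nu)/8$. The optimal value is at most $1$, so
$$\frac1r\sum_{r/3\le j\le2r/3}|b_j|\le8+\frac1{\nu_0}.$$
This range contains at least $r/4$ indices. At least $r/8$ of them therefore satisfy $|b_j|\le8(8+1/\nu_0)$. Since $r>8q$, inequality (7) gives $\|b\|_\infty\le C$.

Now let $P\in\mathcal P_{\rm sp}$. The preceding argument applies to $P$. By Hoeffding's inequality, it also applies to $P_t$ except with probability $2e^{-t/32}$. Combining (13) with the bound $w\le2/\nu$ gives
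$$\mathbb Ew^2\le\frac4{\nu^2t}+\frac C{\nu\sqrt t}+\frac{8e^{-t/32}}{\nu^2}\le\frac{C'}{\nu\sqrt t}.$$

### B. Lower Bound in Theorem 2

Decrease $c_1$ in Lemma 5 so that it is at most $1$ and at most the constant in (11). Let $\Delta=A/\sqrt t$, where $A=A(q)$ is fixed in Part C. Put
$$\theta_*=\max\Big\{\frac{q+1}r,\ \Big(\frac\Delta{c_1}\Big)^{1/(q+1)},\ \Big(\frac\Delta\nu\Big)^{1/(2q)}\Big\}.$$
Let $K$ be the least multiple of $q+1$ that is at least $r\theta_*$. Then $\theta_*\le\theta\le2\theta_*$, and Assumption 3 ensures $\theta\le1/(3q+6)$.

Use the low instance with $\rho=c_1\Delta\theta^{-q}/\nu$. Condition (15) holds. So does (11), because $\nu\rho\le c_1^2\theta$ and $\rho\theta^{-q}\le c_1$. Substituting the three entries of $\theta_*$ shows that
$$\rho^2\ge c\,\Phi.\tag{21}$$

In this instance, $Q_0=\delta_1$. Let $P^\Delta$ be obtained by moving mass $\Delta$ from $(x_0,1)$ to $(x_0,r+1)$. Both atoms have mass at least $1/(4q+10)$ under $P^\circ$. For $t\ge t_0$, the transfer is therefore possible, and
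$$\big(1+\chi^2(P^\Delta\|P^\circ)\big)^t\le(1+C\Delta^2)^t\le C'.\tag{22}$$
All $Q_i$ are supported on labels at most $r/3$, and $\sum_i\mu_i\ge5/12$. Hence $P^\circ$ and $P^\Delta$ belong to $\mathcal P_{\rm sp}$.

All scores $u_{0j}$ lie in $(-1,1)$, so
$$G(x_0,r+1)=-G(x_0,1)=\rho(\bar\psi-h_0)\ge\frac{\rho\theta^{-q}}{q+1}.$$
Moreover, $|G|\le\max_{i,j}|u_{ij}-1|\le C\rho\theta^{-q}$ on the support of $P^\circ$. There is thus a constant $c_2=c_2(q)\in(0,1]$ such that (16) holds for every $P'$ on that support satisfying
$$\|P'-P^\Delta\|_1\le c_2\Delta.\tag{23}$$

Apply Lemma 5 to $P'=P^\Delta$. The two targets differ by more than $\epsilon\rho$ at some $x_i$. Now (4), (21), and (22) give $\mathfrak R_t(S_q,\mathcal P_{\rm sp})\ge c\,\Phi$.

For $q=1$, the third entry of $\Phi$ is at least $\nu_0$ times the second. This gives the last statement of Theorem 2. ∎

### C. Proof of Theorem 3

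Use $P^\circ$ from Part B. Statements 1) and 2) follow from Lemma 2 and (12).

The support of $P^\circ$ has at most $N=5q+7$ atoms. When sampling from $P^\Delta$, we therefore have $\mathbb E\|P_t-P^\Delta\|_1\le\sqrt{N/t}$. Choose $A=2\sqrt N/c_2$, noting that $c_2$ does not depend on $A$. The event $\mathcal A$ that $P'=P_t$ satisfies (23) then has probability at least $1/2$ under $P^\Delta$.

By the Cauchy–Schwarz inequality and (22),
$$\tfrac14\le\big[(P^\Delta)^{\otimes t}(\mathcal A)\big]^2\le C'\,(P^\circ)^{\otimes t}(\mathcal A).$$
Thus $\mathcal A$ has probability at least $c$ under $P^\circ$. On $\mathcal A$, Lemma 5 gives $\max_i|\hat f(x_i)-f^\circ(x_i)|>\epsilon\rho$. There are $q+2$ inputs, so the mean squared error at one of them is at least $c\rho^2$. By (21), statement 3) follows. ∎

### D. Proof of Theorem 4

Let $\Delta=1/(2t)$ and $\theta_*=(\Delta/c_1)^{1/(q+1)}$. Since $r\ge t\ge t_0$, we can choose $K$ with $\theta_*\le\theta\le2\theta_*\le1/(3q+6)$. Use the high instance with $\rho=c_1\Delta\theta^{-q}/\nu$. Then (15) holds, (11) holds for large $t_0$, and $\rho\ge c\,\nu^{-1}t^{-1/(q+1)}$.

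Obtain $P'$ by moving mass $\Delta$ from $(x_0,r+1)$ to $(x_0,1)$. Since all scores exceed $-1$,
$$G(x_0,1)=\rho(h_0-\bar\psi)\ge\rho\theta^{-q}\Big(\frac1{q+1}-\frac1r\Big)-C\rho.$$
On the other hand, $G(x_0,r+1)\le\rho(\psi_r-h_0)\le C\rho$. Hence (16) holds when $t_0$ is large.

Lemma 5 separates the two targets by $\epsilon\rho$ at some input. Since $\|P'-P^\circ\|_1=1/t$, inequality (4) applies with $\alpha\ge1/2$. Therefore $\mathfrak R_t(S_q)\ge c\,\nu^{-2}t^{-2/(q+1)}$. ∎

## REFERENCES

[1] B. Gu, X. Geng, X. Li, W. Shi, G. Zheng, C. Deng, and H. Huang, "Scalable kernel ordinal regression via doubly stochastic gradients," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 8, 2021.

[2] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, and L. Song, "Scalable kernel methods via doubly stochastic gradients," in *Proc. NIPS*, 2014.

[3] W. Chu and S. S. Keerthi, "Support vector ordinal regression," *Neural Comput.*, vol. 19, no. 3, 2007.

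[4] L. Li and H.-T. Lin, "Ordinal regression by extended binary classification," in *Proc. NIPS*, 2006.

[5] R. H. B. Christensen, "Cumulative link models for ordinal regression with the R package ordinal," package vignette, 2018.

[6] T. Hothorn, L. Möst, and P. Bühlmann, "Most likely transformations," *Scand. J. Statist.*, vol. 45, no. 1, 2018.

[7] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter, "Pegasos: Primal estimated sub-gradient solver for SVM," *Math. Program.*, vol. 127, 2011.

[8] A. Cotter, S. Shalev-Shwartz, and N. Srebro, "The kernelized stochastic batch perceptron," in *Proc. ICML*, 2012.

[9] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[10] E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri, "Some properties of regularized kernel methods," *J. Mach. Learn. Res.*, vol. 5, 2004.

[11] C. J. C. Burges and D. J. Crisp, "Uniqueness of the SVM solution," in *Proc. NIPS*, 1999.

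[12] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the complexity of learning with kernels," in *Proc. COLT*, 2015.

[13] D. J. Sutherland and J. Schneider, "On the error of random Fourier features," in *Proc. UAI*, 2015.

[14] R. Fu and Y. Yang, "High-dimensional transfer learning with unaligned ordinal responses," arXiv:2611.20411, 2026.

[15] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[16] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*. Cambridge Univ. Press, 2022.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
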